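# On Computation with Pulses That Have Exponential Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite, noise-free networks of spiking neurons that fire at integer times and read their input online. Their pulses are step functions that may fade exponentially, with real decay factors in (0,1), instead of ending after a fixed time.

Maass and Ruf proved that networks with step pulses of bounded duration cannot simulate Turing machines in polynomial time, because they cannot compare two bit strings in polynomial time. We show that exponential tails remove this obstacle: a network with rational parameters compares two strings with linearly many spikes.

Nevertheless, if the decay factors are algebraic and the weights and thresholds are arbitrary reals, then the optimal worst-case cost of simulating $t$ steps of a Turing machine is $2^{\Theta(\sqrt t)}$ spikes. The upper bound uses the decay factors 1/2, 1/4, 1/8 and one irrational constant in the weights. The lower bound holds for the task of recalling one specified bit of a string. For arbitrary decay factors in (0,1) we prove the lower bound $\Omega(t^2/\log^2 t)$, which improves to $2^{\Omega(t^{1/3})}$ if the time constants within each neuron have rational ratios.

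## 1 Introduction

A spike that arrives at a neuron changes its membrane potential, and this change then fades. In the usual models it fades exponentially, at rates set by the membrane, the synapses and adaptation currents [Gerstner 02]. Every past spike therefore leaves a small residue in the potential. In the absence of noise these residues can contain an unlimited amount of information. This article asks how quickly a network can get that information back.

The formal theory of spiking neuron networks (SNNs) has established a sharp contrast between two kinds of pulses. Pulses with linear segments allow a finite network to simulate any Turing machine in real time [Maass 96]. For piecewise constant pulses, Maass and Ruf proved three limitations [Maass 99, Theorems 4.1 and 4.3, Corollary 4.4]:

- With rational parameters and piecewise linear threshold functions, the network is a finite automaton.
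- With real parameters, it reaches only polynomially many distinguishable states in polynomial time.
- Consequently it cannot decide in polynomial time whether two successive bit strings are equal.

Their model assumes that each pulse vanishes after a bounded time. We show that all three statements fail if a step pulse may continue as a geometrically decreasing staircase (Theorem 4.5).

The conclusion that Turing machines cannot be simulated in polynomial time does survive for networks with integer firing times and algebraic decay factors, and we determine its correct quantitative form. The optimal cost of simulating $t$ steps with real weights is $2^{\Theta(\sqrt t)}$ spikes (Theorem 4.4). Such a network can store $n$ bits with $O(n)$ spikes, but with $T$ spikes it can recall only $O(\log^2 T)$ bits, and this order is attained. For pulses of bounded duration, the counting argument of [Maass 99] allows only $O(\log T)$ bits.

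The lower bound cannot be obtained by counting states, since there are exponentially many. We count instead the firing patterns that the residues can cause. The upper bound rests on a burst of spikes with halving intervals, which cancels the residue of one old spike and uncovers the older ones.

Related work concerns mostly the dynamics of such systems. Discrete-time leaky integrate-and-fire networks are generically periodic in the long run [Cessac 08], which leaves open what can be done with specially chosen weights. For regulatory networks with a single decay rate, [Lima 06] bounds the number of firing patterns polynomially under an injectivity assumption. We make no such assumption, and a neuron may mix several rates. Contraction alone does not imply a bound of our type, since piecewise affine contractions can have positive entropy [Kruglikov 06]. Input regions of feedforward discrete-time SNNs are counted in [Nguyen 25]. Threshold networks with three analog neurons simulate Turing machines in linear time [Šíma 20], but those neurons can amplify a stored value.

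Section 2 defines the model. Section 3 proves the lower bounds. Section 4 gives the matching simulation and the network for string comparison.

## 2 Basic Definitions and Assumptions

We write $\mathbf N=\{0,1,2,\dots\}$. Time intervals consist of integers, and logarithms have base 2. Synaptic weights are absorbed into the response functions.

**Definition 2.1 (Tailed SNN)** *A tailed SNN consists of*

- *a finite directed graph $\langle V,E\rangle$ of neurons and synapses, with loops allowed, and a set of input neurons;*
- *for each synapse a response function $\varepsilon_{u,v}:\mathbf N\to\mathbf R$ with $\varepsilon_{u,v}(0)=0$, which is nonnegative or nonpositive;*
- *for each non-input neuron a threshold function $\Theta_v:\mathbf N\to(0,\infty]$ and a finite set $\Lambda_v\subset(0,1)$ of decay factors.*

*We require that there are $k_0\ge1$ and real polynomials $p_{u,v,\lambda}$ such that for all $k\ge k_0$*

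$$\varepsilon_{u,v}(k)=\sum_{\lambda\in\Lambda_v}p_{u,v,\lambda}(k)\,\lambda^k,\qquad \Theta_v(k)=\Theta_v(0)<\infty .$$

*A non-input neuron $v$ fires at the integer time $t$ if and only if*

$$\sum_{u:\langle u,v\rangle\in E}\ \ \sum_{s<t:\ u\text{ fires at }s}\varepsilon_{u,v}(t-s)\ \ge\ \Theta_v(t-\hat t),$$

*where $\hat t$ is its last firing time before $t$. If it has not yet fired, the threshold is $\Theta_v(0)$.*

Extending these functions to step functions, with $\Theta_v=\infty$ on $(0,1)$, gives an SNN in the sense of [Maass 99, Definition 2.1]. Compared with the step pulses studied there, we allow infinite tails but only integer delays. The definition includes sampled exponential and alpha-shaped pulses. Reset by subtraction and exponentially decaying threshold adaptation are described by inhibitory loops. In our constructions we choose the pulse shapes, while the lower bounds hold for all shapes of the stated types.

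We call a neuron $v$ *algebraic* if all numbers in $\Lambda_v$ are algebraic. We call it *commensurable* if they are positive integer powers of one real number, that is, if the time constants $-1/\ln\lambda$ have rational ratios. A neuron with a single time constant is always commensurable. Neither condition restricts the weights or thresholds.

The input is a word over a finite alphabet, followed by an end marker. There is one input neuron for each symbol, and a further input neuron, the start neuron, which fires only at time 0. Whenever a designated prompt neuron fires, the neuron of the next unread symbol (if any) fires one time unit later. Up to a binary coding of symbols, this is the online convention of [Maass 99]. The computation ends when an accepting or a rejecting neuron fires. Its cost is the number of spikes up to that moment.

Cost and elapsed time agree up to constant factors. Indeed, at most $|V|$ spikes occur per time unit. Conversely, the responses are summable and the thresholds have a positive minimum, so a network that is silent for a certain constant time remains silent forever.

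All implicit constants may depend on the network or the simulated machine, but not on the input.

## 3 Limits of the Power of Tailed SNNs

Fix a tailed SNN. Let $\lambda_1,\dots,\lambda_d\in(0,1)$, with $d\ge1$, include all its decay factors, repeated so often that every tail satisfies the linear recurrence with characteristic polynomial $\chi(x)=\prod_i(x-\lambda_i)$. Let $Z$ be the $d$-dimensional space of all solutions $f:\mathbf Z\to\mathbf R$ of this recurrence. It is invariant under time shifts. Put
$$\|f\|_t=\sup_{s\ge t}|f(s)|.$$

**Lemma 3.1** *There are constants $C,c\ge1$ and $\rho<1$ such that for all $f\in Z$:*

*(a) $\|f\|_{t+m}\le C\rho^m\|f\|_t$ for all $t$ and all $m\ge0$.*

*(b) Every interval $[a,a+\ell)$ contains at most $d-1$ times $t$ with $|f(t)|<2^{-c\ell}\|f\|_a$.*

PROOF For $m\ge0$ we have $f(m)=\sum_{j<d}M_{m,j}f(j)$, where $M_{m,j}$ is the coefficient of $x^j$ in $x^m \bmod \chi$. For any fixed $\rho\in(\max_i\lambda_i,1)$ we have $M_{m,j}=O(\rho^m)$. Together with shift invariance this gives (a). It also gives $\|f\|_0=O(\max_{j<d}|f(j)|)$.

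For (b) we may assume $a=0$. Let $0\le t_1<\dots<t_d<\ell$. If the $\lambda_k$ are distinct, substituting $f(m)=\lambda_k^m$ shows that
$$\det(M_{t_i,j})=\det(\lambda_k^{t_i})\big/\det(\lambda_k^{i-1}).$$
This quotient is a Schur polynomial in $\lambda_1,\dots,\lambda_d$ of degree at most $d\ell$. Such a polynomial is nonzero and has nonnegative integer coefficients [Macdonald 95, I.3 and I.5]. The left side is also a polynomial in the $\lambda_k$, so it equals this Schur polynomial for repeated roots as well. Hence the determinant is at least $(\min_k\lambda_k)^{d\ell}$.

The entries $M_{t_i,j}$ are bounded, so Cramer's rule yields $\|f\|_0\le2^{c\ell}\max_i|f(t_i)|$ for a constant $c$. Thus the inequality in (b) cannot hold at all of $t_1,\dots,t_d$. ■

We next bound the number of orders of magnitude that the network can produce within $\ell$ time units. For a non-input neuron $v$, let $D_{v,\ell}$ be the set of all numbers
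$$\theta-\theta'+\sum_{u:\langle u,v\rangle\in E}\ \sum_{k<\ell}a_{u,k}\,\varepsilon_{u,v}(k),$$
where $\theta,\theta'$ are finite values of $\Theta_v$ and $a_{u,k}\in\{-1,0,1\}$. The *level* of a nonzero $x\in D_{v,\ell}$ is the integer $j$ with $2^{j\ell}\le|x|<2^{(j+1)\ell}$. Let $N_v(\ell)$ be the number of levels that occur.

The following lemma is a variant of a lemma of Goemans on rapidly decreasing subset sums (see [Radzik 92]).

**Lemma 3.2** *$N_v(\ell)=O(1)$ if $v$ is algebraic, $N_v(\ell)=O(\log 2\ell)$ if $v$ is commensurable, and $N_v(\ell)=O(\ell)$ in every case.*

PROOF In the commensurable case, let the decay factors be powers of $\gamma\in(0,1)$ and let $\eta\le1/3$ be a fixed power of $\gamma$. In the other two cases let $\eta=1/3$.

Choose an integer $h$ with $2^{-h}\le\eta/4$. Taking every $(h+1)$-th level that occurs gives $q\ge N_v(\ell)/(h+1)$ nonzero numbers $x_1,\dots,x_q\in D_{v,\ell}$ with
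$$|x_{i+1}|\le(\eta/4)^\ell|x_i|.$$
Consider the $2^\ell$ multipliers $\sum_{k<\ell}b_k\eta^k$ with $b_k\in\{0,1\}$. Any two of them differ by at least $\eta^\ell$ and at most $3/2$. Since $\frac32\sum_{m\ge1}(\eta/4)^{m\ell}<\eta^\ell$, the $2^{q\ell}$ sums $\sum_i\mu_ix_i$ with multipliers $\mu_i$ are all distinct.

Suppose that every product of a multiplier and an element of $D_{v,\ell}$ is an integer combination of the same $r$ real numbers, with coefficients of absolute value at most $H$. Then
$$2^{q\ell}\le(2qH+1)^r. \tag{1}$$

In the algebraic case, choose a positive integer $Q$ such that all $Q\lambda$ with $\lambda\in\Lambda_v$ are algebraic integers, and fix an integral basis of the number field they generate. For $k<\ell$, the number $Q^\ell\lambda^k$ has integer coordinates of size $2^{O(\ell)}$. As generators we take $(3Q)^{-\ell}$ times each of the following: the finite threshold values, the values $\varepsilon_{u,v}(k)$ with $k<k_0$, and the products of a basis element with a coefficient of some $p_{u,v,\lambda}$. Thus $r=O(1)$ and $H=2^{O(\ell)}$, and (1) gives $q=O(1)$.

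In the commensurable case we take the finite threshold values, the values $\varepsilon_{u,v}(k)$ with $k<k_0$, and the polynomial coefficients, each multiplied by $\gamma^m$ for $0\le m\le O(\ell)$. Thus $r=O(\ell)$ and $H=(2\ell)^{O(1)}$, and (1) gives $q=O(\log2\ell)$.

In general we take $3^{-\ell}$ times the finite threshold values and the values $\varepsilon_{u,v}(k)$ with $k<\ell$. Thus $r=O(\ell)$ and $H=O(3^\ell)$, and (1) gives $q=O(\ell)$. ■

Now pick a moment of a computation and rename it time 0. The future is determined by three things:

- the unread input $y$;
- the record $\xi$ of the spikes at times $-k_0,\dots,-1$, which has $O(1)$ possible values;
- for each non-input neuron $v$, the *residue* $z_v(t)$, which is the contribution of all older spikes to its potential at time $t\ge0$.

Each residue extends to an element of the convex set $B=\{f\in Z:\|f\|_0<M\}$, for a constant $M$.

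For fixed $y$ and $\xi$ we let the network run from an arbitrary choice of residues in $B$. A *history* of length $t$ is a firing pattern on $[0,t)$ that arises in this way. Neuron $v$ fires at time $t$ if and only if
$$z_v(t)\ge g_v(t). \tag{2}$$
Here $g_v(t)$ is the current threshold minus the contribution of the spikes at times in $[-k_0,t)$. It is determined by the history of length $t$.

We distinguish three cases and define a function $\Phi$ for each:

| Case | Assumption on the non-input neurons | $\Phi(T)$ |
|---|---|---|
| A | each is algebraic | $\log^2T$ |
| B | each is algebraic or commensurable | $\log^3T$ |
| C | none | $\sqrt T\log T$ |

We will use the standard fact that $m$ affine inequalities on $\mathbf R^D$ have at most $(m+1)^D$ patterns of truth values.

**Theorem 3.3** *In each of the cases A, B, C there are at most $2^{O(\Phi(T))}$ histories of length $T\ge2$, uniformly in $y$ and $\xi$.*

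PROOF We may assume that $T$ is a power of 2. We will cut each history into a small number of intervals, on each of which only polynomially many continuations have to be considered.

By (2), the choices of residues that produce a given history of length $t$ form a product of convex sets $K_v(t)\subseteq B$. Put
$$R_v(t)=\sup\{\|f-f'\|_t: f,f'\in K_v(t)\}.$$
This number is positive, because adding a sufficiently small positive multiple of $s\mapsto\lambda_1^s$ to an element of $K_v(t)$ keeps it in $K_v(t)$. Along a history the sets $K_v(t)$ shrink, so Lemma 3.1(a) gives
$$R_v(t+m)\le C\rho^mR_v(t). \tag{3}$$

Call an interval $[a,b)$ of length $\ell$ *quiet* for a history if there are no $v$ and no nonzero $x\in D_{v,\ell}$ with
$$2^{-(c+3)\ell}R_v(b)\le|x|\le R_v(a). \tag{4}$$
This property depends only on the history of length $b$. An interval is *dyadic* if its length is a power of 2 that divides its left endpoint.

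*Claim 1. For each history, only $O(\sum_vN_v(\ell))$ dyadic intervals of length $\ell$ are not quiet.*

Fix $v$ and a level $j$. Suppose that $[a,b)$ is the first dyadic interval of length $\ell$ for which (4) holds with some $x$ of level $j$. Then $R_v(b)<2^{(j+c+4)\ell}$. If a later such interval begins at $a'$, then (3) gives
$$2^{j\ell}\le R_v(a')\le C\rho^{a'-b}\,2^{(j+c+4)\ell}.$$
Hence $a'-b=O(\ell)$. So each pair $(v,j)$ accounts for $O(1)$ intervals, which proves the claim.

*Claim 2. Let $I=[a,b)$ have length $\ell$. A history of length $a$ has at most $(2\ell)^{O(1)}$ extensions to length $b$ for which $I$ is quiet.*

For $t\in I$, consider the values of $g_v(t)$ in all extensions of the given history, quiet or not. Let $G_{v,t}$ be the set of those values that lie in the real interval $\{f(t):f\in K_v(a)\}$. Two extensions differ only in spikes at times $\ge a$. Therefore two elements of $G_{v,t}$ differ by an element of $D_{v,\ell}$, whose absolute value is at most $R_v(a)$. Whenever $G_{v,t}$ is nonempty, fix a reference value $g^*_{v,t}\in G_{v,t}$. These choices depend only on $I$ and the history of length $a$.

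Now take an extension for which $I$ is quiet, and put $\delta_v=2^{-(c+3)\ell}R_v(b)$. By quietness, every element of $G_{v,t}$ is within $\delta_v$ of $g^*_{v,t}$.

Choose $f,f'\in K_v(b)$ with $\|f-f'\|_b>R_v(b)/2$. By Lemma 3.1(b), all $t\in I$ apart from at most $d-1$ *exceptional* times satisfy
$$|f(t)-f'(t)|>2^{-c\ell-1}R_v(b)=2^{3\ell-1}\delta_v\ge4\ell\delta_v .$$
For each non-exceptional $t$, the points $z$ with $|z(t)-g^*_{v,t}|\le\delta_v$ thus occupy a fraction less than $1/(2\ell)$ of the segment from $f$ to $f'$. So the segment contains a point $z_v\in K_v(b)$ with
$$|z_v(t)-g^*_{v,t}|>\delta_v \tag{5}$$
at every non-exceptional time for which $g^*_{v,t}$ is defined. The residues $z_v$ chosen in this way together produce the extension under consideration.

For each $v$ we record the exceptional times, whether $v$ fires at them, and the truth values of the inequalities $z_v(t)\ge g^*_{v,t}$. There are $(2\ell)^{O(1)}$ possible records, since $Z$ has dimension $d$.

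The record determines the extension by induction on $t$. Suppose the history of length $t$ is known, and with it $g_v(t)$. At an exceptional time the outcome of (2) is recorded. At any other time there are two possibilities. If $g_v(t)\notin G_{v,t}$, the outcome is the same for all elements of $K_v(a)$. If $g_v(t)\in G_{v,t}$, then by (5) the outcome is the recorded truth value of $z_v(t)\ge g^*_{v,t}$. This proves Claim 2.

Given a history of length $T$, start with $[0,T)$ and repeatedly halve every interval that has length greater than 1 and is not quiet. By Claim 1 the resulting partition has at most
$$L=1+\sum_{\ell=1,2,4,\dots,T}\min\Big\{T/\ell,\ O\Big(\sum_vN_v(\ell)\Big)\Big\}$$
pieces. By Lemma 3.2, $L$ is $O(\log T)$ in case A, $O(\log^2T)$ in case B, and $O(\sqrt T)$ in case C.

There are at most $T^L$ partitions into at most $L$ intervals. For a fixed partition, a quiet piece allows $T^{O(1)}$ extensions by Claim 2, and a piece of length 1 allows at most $2^{|V|}$. Hence the number of histories is at most $T^{O(L)}=2^{O(\Phi(T))}$. ■

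We apply this to the language
$$\mathrm{RECALL}=\{\,w\#0^i:\ w\in\{0,1\}^*,\ 1\le i\le|w|,\ w_i=1\,\},$$
which a multitape Turing machine decides in linear time, reading its input once from left to right.

**Theorem 3.4** *Let a tailed SNN with arbitrary real weights and thresholds decide RECALL. Then its worst-case number of spikes on the inputs $w\#0^i$ with $|w|=n$ and $1\le i\le n$ is $2^{\Omega(\sqrt n)}$ in case A, $2^{\Omega(n^{1/3})}$ in case B, and $\Omega(n^2/\log^2n)$ in case C.*

PROOF Let $T$ be the least integer such that all these computations end before time $T$. If $w\ne0^n$, the prefix $w\#$ has both accepted and rejected completions. The network must therefore read beyond $\#$, and in particular $T\ge n$.

Place time 0 immediately after the arrival of $\#$. The record $\xi$ and the residues then depend only on $w$. Collect the inequalities (2) for all $\xi$, all $n$ suffixes $0^i$, all histories of length less than $T$, and all $v$. By Theorem 3.3 their number is
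$$m\le O(nT)\cdot2^{O(\Phi(T))}=2^{O(\Phi(T))}.$$

Suppose two words lead to the same $\xi$, and their residues satisfy the same inequalities from this collection. By induction on time they produce the same history for each suffix $0^i$. They therefore receive the same answer for every $i$, and so they are equal. It follows that
$$2^n-1\le O(1)\cdot(m+1)^{d|V|}.$$
Thus $n=O(\Phi(T))$. Since the number of spikes is $\Omega(T)$ on some input, the three bounds follow. ■

## 4 Characterization of the Cost of Simulating Turing Machines

We describe our networks by programs for an auxiliary machine.

A *trace machine* has a finite control that works in steps $\tau=0,1,2,\dots$, and finitely many *traces*. At step $\sigma$ it adds to each trace $X$ an amount $a_X(\sigma)$ from a fixed finite set of reals. The amount is 0 unless we say otherwise. For $p\in\{1,2,3\}$ put
$$X^{(p)}(\tau)=\sum_{\sigma<\tau}a_X(\sigma)\,8^{-p(\tau-\sigma)}.$$
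At every step $\tau\ge1$ the control learns the outcomes of a fixed finite list of tests
$$\kappa X^{(p)}(\tau)\ge\kappa'Y^{(p')}(\tau),$$
where $X\ne Y$ and $\kappa,\kappa'$ are rational. It may accept, reject, or request an input symbol, which arrives in the next step.

**Lemma 4.1** *Every trace machine can be simulated, at three time units per step, by a tailed SNN with decay factors in $\{1/2,1/4,1/8\}$ and constant thresholds. If all amounts are rational, then so are all parameters of the network.*

PROOF At time $3\tau$ the following neurons fire: one for the current state, one for each test that holds, and the neuron of the arriving symbol, if any. The start neuron represents the initial state, which we may assume is never entered again.

For every combination of a state, test outcomes, and a symbol or its absence, there is a transition neuron. It receives pulses at lag 1 only, of height $+1$ from the neurons that should fire and $-1$ from the test and symbol neurons that should not. Its threshold is the number of neurons that should fire. Thus exactly the correct transition neuron fires at time $3\tau+1$.

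By pulses of duration 1, this neuron triggers the next state neuron at time $3\tau+3$ and the required action neurons at time $3\tau+2$. The action neurons are the prompt, accepting and rejecting neurons, a neuron $(X,a)$ for each trace $X$ and nonzero amount $a$, and a gate neuron that is triggered in every step.

The neuron for the test $\kappa X^{(p)}\ge\kappa'Y^{(p')}$ receives, for $k\ge1$, the responses
$$\kappa a\,2^{-p(k+2)}\ \text{ from }(X,a),\qquad -\kappa'a\,2^{-p'(k+2)}\ \text{ from }(Y,a).$$
At time $3\tau$ their total is $\kappa X^{(p)}(\tau)-\kappa'Y^{(p')}(\tau)$. At all times the total is bounded in absolute value by some integer $M'$. We give the test neuron the threshold $M'+1$, and let the gate neuron send it a pulse of height $M'+1$ at lag 1 only. It then fires exactly at those times $3\tau$, $\tau\ge1$, at which the test holds. ■

Traces can serve as clocks. Say that $X^{(p)}$ *shows* $\alpha$ at step $\tau>\alpha$ if
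$$\tfrac78\le X^{(p)}(\tau)\cdot8^{p(\tau-\alpha)}\le\tfrac87 .$$
If the only nonzero amount added to $X$ is 1, then each $X^{(p)}$ shows the last step at which it was added. Such a trace can therefore be reused without being cleared.

Suppose $X^{(1)}$ shows $\alpha$ and $Y^{(p)}$ shows $\beta$. For an integer $e$, the test $2X^{(1)}\ge8^eY^{(p)}$ holds if and only if
$$\tau-\alpha\le p(\tau-\beta)-e .$$
This follows from $2\cdot\frac78>\frac87$ and $2\cdot\frac87\cdot\frac18<\frac78$. Taking $p=2$ and $p=3$ gives two operations. Once the control has recognized steps $\alpha<\beta$ and marked them in two traces, it can recognize the following steps when they occur:

- *Reflection of $\alpha$ about $\beta$:* the step $2\beta-\alpha+e$, for a shift $e\in\{-1,0,1\}$, provided this step is later than $\beta$. The shift is 0 unless specified.
- *Halving:* the step $\beta+(\beta-\alpha)/2$, provided $\beta-\alpha$ is even.

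Either operation can be iterated on the two most recent steps by using two traces alternately. Any fixed number of such processes can run in parallel.

The main device is a clock whose last mark can be taken back. The *balance* of a trace $S$ at step $\tau$ is
$$8^\tau S^{(1)}(\tau)=\sum_{\sigma<\tau}a_S(\sigma)\,8^\sigma.$$
We say that $S$ *holds* the steps $1\le s_1<\dots<s_h$ if its balance is $8^{s_1}+\dots+8^{s_h}-\delta$ with $0\le\delta\le1$. If $h\ge1$, then $S^{(1)}$ shows $s_h$. Adding 1 appends the current step to the list. For deletion we use the constant
$$\omega=\sum_{j\ge0}8^{-2^j}.$$

**Lemma 4.2** *There is a fixed routine with the following property. Suppose it is started at a step $E$ that is a power of 2, and that $S$ then holds a list with last element $s<E/2$. Then the routine recognizes the step $2E-s$. It ends before step $5E$, having decreased the balance of $S$ by $8^s+\delta'$, where $0<\delta'\le8^{-E}$.*

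PROOF Since $S^{(1)}$ shows $s$, we can reflect $s$ about $E$ and obtain $2E-s$. We also obtain $2E$ by reflecting step 0 about $E$, and $5E/2$ by halving from $E$ and $2E$.

Put $t^*=4E+s$. Reflecting $2E-s$ about $2E$ and about $5E/2$ gives the steps $t^*-2E$ and $t^*-E$. Iterated halving continues this sequence to
$$t^*-2E,\quad t^*-E,\quad t^*-E/2,\quad\dots,\quad t^*-2,\quad t^*-1 .$$
The control notices the end because the last two steps are consecutive.

At each step of this sequence we add 1 to $S$, and at step $t^*$ we add $-\omega$. All of this happens after $S$ has been used as a clock. The balance changes by
$$\sum_{2^j\le2E}8^{t^*-2^j}-\omega\,8^{t^*}=-8^s-\sum_{2^j\ge8E}8^{t^*-2^j}.$$
The last sum is at most $\frac87\cdot8^{s-4E}\le8^{-E}$. ■

Different calls start at different steps $E$, so the errors $\delta'$ of an entire computation add up to less than 1. Hence each call leaves $S$ holding the previous list without its last element.

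A deletion multiplies the elapsed time by a constant. On the other hand, the position of one mark near step $E$ can encode $\Omega(\log E)$ bits. This leads to the following simulation.

**Theorem 4.3** *For every deterministic multitape Turing machine there is a tailed SNN with decay factors in $\{1/2,1/4,1/8\}$ such that, whenever the machine accepts or rejects after $t$ steps, the network gives the same answer after $2^{O(\sqrt t)}$ spikes. Its parameters are rational, apart from the factor $\omega$ in some inhibitory responses.*

PROOF By Lemma 4.1 it suffices to construct a trace machine. Replacing each tape by two stacks, we may start from a machine with $k$ binary stacks that makes $O(t)$ steps [Hopcroft 79]. Each step pushes a bit, pops a bit, or reads an input symbol. An empty stack is never popped.

*Blocks.* We divide this computation into phases, where phase $j$ consists of $j$ steps. There are $O(\sqrt t)$ phases. Each stack is kept as a list of nonempty *blocks*, with a *buffer* on top.

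At the beginning of phase $j$, all buffers are empty and all blocks have at most $j$ bits. If a pop finds its buffer empty, we first *fetch* the top block into the buffer. A buffer thus has at most $2j$ bits. At the end of the phase we cut each nonempty buffer into at most two blocks of at most $j$ bits, and *deposit* them, the lower one first. There are at most $2k$ deposits per phase, and in total there are no more fetches than deposits.

We begin a new *segment* of the simulation at the start of each phase and just before each deposit or fetch. There are $O(\sqrt t)$ segments, and segment $r$ lies in a phase $j\le r$.

A block or buffer is encoded as a number in base 4, with digits 2 and 3 for the bits and with the top bit least significant. An empty buffer is encoded by 0. Apart from deposits and fetches, the simulation is then a program for a fixed number of counters with increments, decrements and zero tests. Segment $r$ needs $O(r)$ multiplications by 4 and divisions by 4 with remainder, on numbers below $16^r$. It therefore takes $O(r16^r)$ counter steps.

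*Rounds and frames.* Put
$$F_r=64^r,\qquad E_r=A\,F_r^2,$$
where $A$ is a power of 4 to be fixed below. *Round* $r$ is the interval $[E_r,E_{r+1})$. It is divided into *frames* of length $F_r$, and its *ticks* are the multiples of $F_r/2$.

The control finds $E_1$ and $E_1+F_1/2$ by counting in its finite memory. It finds all powers of 2 by reflecting step 0 about the previous one. From $E_1$ on, every twelfth power begins a round. Within a round, each further tick is obtained from the previous two by reflection. At the start of round $r+1$, the control continues the old sequence for 64 ticks to find $E_{r+1}+F_{r+1}/2$, and then switches to the new spacing. Hence it recognizes the beginning and the midpoint of every frame.

*Counters.* We keep counter values as offsets within frames, as in the oscillators of [Maass 96] and the wrapping technique of [Henzinger 98]. In a frame $[f,f')$ of length $F$, a value $x$ with $0\le x\le F/2-2$ is represented by recognizing the step $f+x+1$.

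Reflecting this step about the midpoint gives the *echo* $f'-x-1$. Reflecting the echo about $f'$ with shift $e$ gives $f'+(x+e)+1$. This represents $x+e$ in the next frame, even if that frame is longer. The value is zero exactly if the recognized step directly follows $f$. So the machine can execute one counter step per frame, and it can preserve all counters indefinitely by using $e=0$.

*Deposits and fetches.* Round $r$ executes segment $r$. Each stack has a trace $S$ that holds one step for each of its blocks.

Suppose segment $r$ begins by depositing a block with code $x<16^r$. We add 1 to $S$ at step $E_r+x+1$. This is the step that represents $x$ in the first frame of the round.

Suppose instead that segment $r$ begins with a fetch. The last step held by $S$ is $s=E_{r'}+x+1$, where $r'<r$ and $x<16^{r'}$ is the code of the required block. Since $s<2E_{r'}<E_r/2$, we can apply Lemma 4.2 with $E=E_r$. This deletes $s$ and recognizes the step $2E_r-s$. We use that step as the echo of a spare counter, whose previous value is abandoned. As $F_r$ divides $2E_r$, the counter receives the value $(s\bmod F_r)-1$.

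Both $E_{r'}$ and $F_r$ are powers of 4. If $E_{r'}\ge F_r$, the value received is $x$. Otherwise $E_{r'}\le F_r/4$, so $s<F_r/2$ and the value is $E_{r'}+x$. In both cases it lies in the permitted range. Because $E_{r'}>x$, we recover $x$ by keeping the low base-4 digits up to, and excluding, the first digit smaller than 2. This takes $O(F_r)$ counter steps and needs no larger values.

*Running time.* The deposit or fetch is complete before step $8E_r$. The rest of the segment, including the recovery of $x$, takes $O(F_r)$ counter steps, with a constant independent of $A$. All values fit into the frames, since $16^r\le F_r/2-2$. The interval $[8E_r,E_{r+1})$ contains at least $AF_r$ frames, which is enough if $A$ is sufficiently large.

The simulation ends after $O(\sqrt t)$ rounds, and hence after $2^{O(\sqrt t)}$ steps. ■

Since RECALL can be decided in linear time, Theorems 3.4 and 4.3 combine to give our main result.

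**Theorem 4.4** *For tailed SNNs with algebraic decay factors and arbitrary real weights and thresholds, the optimal worst-case cost of simulating $t$ steps of a multitape Turing machine is $2^{\Theta(\sqrt t)}$ spikes. That is, every machine can be simulated at cost $2^{O(\sqrt t)}$, and there is a machine for which every such network has cost $2^{\Omega(\sqrt t)}$. In particular, RECALL has spike complexity $2^{\Theta(\sqrt n)}$ in this class.*

It remains to show that the pattern matching task of [Maass 99] could not have been used for the lower bound.

**Theorem 4.5** *There is a tailed SNN with rational parameters and decay factors $1/2$ and $1/4$ that decides $\{w\#w:w\in\{0,1\}^*\}$ with a number of spikes linear in the input length.*

PROOF On input $w\#w'$ with $|w|=n$, a trace machine lets the $i$-th symbol of $w\#$ arrive at step $2i$. When $w_i$ arrives, it adds $1+w_i$ to a trace $X$. The symbol $\#$ arrives at step $b=2n+2$. From then on the machine reads one symbol per step, and it adds $1+w'_i$ to a trace $Y$ at step $b+i$.

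It recognizes step $2b$ by reflecting 0 about $b$. It rejects if the input is malformed or if the end marker has not arrived before step $2b$. Otherwise
$$X^{(1)}(2b)=\sum_{i=1}^{|w|}(1+w_i)\,64^{i-b},\qquad Y^{(2)}(2b)=\sum_{i=1}^{|w'|}(1+w'_i)\,64^{i-b}.$$
By uniqueness of finite expansions in base 64, these numbers are equal if and only if $w=w'$. Two tests decide this. Only rational amounts and the exponents $p=1,2$ occur, so the construction of Lemma 4.1 gives the required network. ■

This language is not regular, and a finite automaton needs at least $2^n$ states for its words of length up to $2n+1$. Hence the assumption of bounded pulse duration cannot be dropped from Theorem 4.1, Theorem 4.3 or Corollary 4.4 of [Maass 99], even for rational parameters and geometric tails.

## 5 Conclusion

Exponential tails give networks with step pulses a memory that can be written and tested for equality in linear time, but from which individual bits can be recalled only slowly. For integer firing times, algebraic decay factors in (0,1) and real weights, the resulting cost of simulating Turing machines is $2^{\Theta(\sqrt t)}$.

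We have not determined whether the upper bound can be reached with rational weights alone. For commensurable neurons a gap remains between the exponents $1/3$ and $1/2$. For unrestricted decay factors our bound excludes simulation in real time, but it leaves simulation in polynomial time open. Tails combined with irrational delays are not covered by our results.
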